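\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{Diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}

\title{Computing near-optimal PSD factorizations of arbitrary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
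For every fixed $r$, we give a fully polynomial time approximation scheme for finding, together with its factors, a matrix of PSD rank at most $r$ that is closest to a given matrix in the spectral norm. The input is arbitrary, and the error is within a factor $1+\epsilon$ of the best possible. The result holds for any fixed convex semialgebraic constraints on the rows of the factors. This includes nonnegative factorization, which has no such scheme in the Frobenius norm unless $\mathrm{P}=\mathrm{NP}$. The algorithm rests on a hidden convexity: the pairs of factors that meet a given error bound form a union of spectrahedra, indexed by one matrix of constant size. We also give approximation schemes for all polynomially conditioned norms that are invariant under rotations on one side, and for all induced $\ell_p\to\ell_q$ norms except the maximum norm, whenever the norm itself can be evaluated.
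\end{abstract}

\section{Introduction}

Writing a matrix as a product of structured factors is a basic task in machine learning, polyhedral combinatorics and quantum information. A matrix that comes from measurements rarely has an exact factorization of small size, so one usually has to solve the following problem:
\begin{quote}
Given convex sets $K,K'\subseteq\R^d$, a matrix norm $\|\cdot\|$ and a matrix $M\in\R^{n\times m}$, minimize $\|M-UV^\top\|$ over all $U\in\R^{n\times d}$ with rows in $K$ and all $V\in\R^{m\times d}$ with rows in $K'$.
\end{quote}
We call such pairs $(U,V)$ {\em feasible}, and write $\OPT$ for the infimum of their errors. The choice $K=K'=\R^d_+$ is {\em nonnegative factorization}. If $d=r^2$ and $K=K'$ is the cone $\Sym^r_+$ of $r\times r$ PSD matrices, then a feasible pair is a {\em PSD factorization} of size $r$, and the products $UV^\top$ are the matrices of {\em PSD rank} at most $r$.

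Exact factorizations of the slack matrix of a polytope correspond to its LP and SDP reformulations~\cite{yan,gpt13}. Gouveia, Parrilo and Thomas~\cite{gpt15} showed that inexact ones are useful too, if the error is measured in a suitable induced norm $\|E\|_{p,q}:=\max_{x\ne0}\|Ex\|_q/\|x\|_p$. For instance, a PSD factorization of the normalized slack matrix of $P$ with error $\eta$ in $\|\cdot\|_{1,2}$ gives a convex set between $P/(1+\eta)$ and $P$, described by that PSD cone and one second order cone.

Exact factorization is hard when $d$ is part of the input~\cite{vav,shi17}, and therefore so is any guarantee relative to $\OPT$. For fixed size it can be done in polynomial time. This is due to Arora et al.~\cite{agkm} and Moitra~\cite{moi} for nonnegative rank, and to Shitov~\cite{shi18} for PSD rank, after a special case in~\cite{grt}. Less is known when no exact factorization exists. For nonnegative factorization in the Frobenius norm, Arora et al.\ reach error $O(d^{1/4}\sqrt\epsilon)\|M\|_F$ when $\OPT\le\epsilon\|M\|_F$. Vandaele~\cite{van} recently proved that this problem is strongly NP-hard already for $d=2$. His reduction has an inverse polynomial gap, so it also excludes a fully polynomial time approximation scheme unless $\mathrm{P}=\mathrm{NP}$. Approximation schemes are known for unconstrained factors in various entrywise $\ell_p$ norms~\cite{ban,abh}, and for projective nonnegative factorization~\cite{bha}.

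Our starting point is the paper of Basu, Dinitz and Li~\cite{bdl}. For a matrix whose PSD rank is exactly $r$, they compute a PSD factorization with error $\epsilon\|M\|_\infty$ in the maximum norm $\|E\|_\infty:=\max_{i,j}|E_{ij}|$. They ask for guarantees in other norms, in particular $\|\cdot\|_{1,2}$ and $\|\cdot\|_{\infty,2}$. They also ask about inputs that are only close to having small PSD rank. Together, these lead to the following question.

\begin{question}\label{q:main}
Fix $r$. Given an arbitrary matrix, can one find in polynomial time a PSD factorization of size $r$ whose error is nearly the smallest possible? In which norms?
\end{question}

Our main result is that for the spectral norm $\|\cdot\|_{sp}$ this can be done in time polynomial even in the inverse of the accuracy.

\begin{theorem}\label{thm:spectral}
Fix $d$ and convex semialgebraic sets $K,K'\subseteq\R^d$. There is a deterministic algorithm which, given any rational matrix $M$ and $\epsilon>0$, computes a feasible pair with
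$$\|M-UV^\top\|_{sp}\le(1+\epsilon)\OPT$$
in time polynomial in the bit size of $M$ and in $1/\epsilon$.
\end{theorem}

The spectral and Frobenius norms have a common optimal solution when there are no constraints. Theorem~\ref{thm:spectral} and~\cite{van} show that they differ in complexity as soon as the factors have to be nonnegative.

Our second result answers Question~\ref{q:main} for a large class of norms. Some of these are hard to evaluate, so we state it in terms of an oracle. An {\em $\alpha$-oracle} is a polynomial time algorithm which, given a rational matrix $E$, returns a rational matrix $W$ of dual norm at most $1$ with $\langle W,E\rangle\ge\|E\|/\alpha$. In case (b) below we ask that $W=fg^\top$ with $\|f\|_{q^*}\le1$ and $\|g\|_p\le1$, where $q^*$ is the conjugate exponent of $q$.

\begin{theorem}\label{thm:norms}
Fix $d,K,K'$ as above. Fix also a family of norms on the spaces $\R^{n\times m}$ that is within a factor $\poly(n,m)$ of $\|\cdot\|_\infty$ and has an $\alpha$-oracle for a constant $\alpha$. Suppose that either
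\begin{enumerate}
\item[(a)] the norms are invariant under multiplication by orthogonal matrices on the left, or on the right; or
\item[(b)] the norm is $\|\cdot\|_{p,q}$, where $p,q\in[1,\infty]$ are rational or infinite and $(p,q)\ne(1,\infty)$.
\end{enumerate}
Then for every fixed $\epsilon>0$ there is a polynomial time algorithm which, given any rational $M$, computes a feasible pair with $\|M-UV^\top\|\le(\alpha+\epsilon)\OPT$. In case (a) it is deterministic, and $\epsilon$ enters the running time only through a factor $2^{\poly(1/\epsilon)}$. In case (b) it is randomized and succeeds with probability at least $2/3$.
\end{theorem}

When $\alpha$ can be taken arbitrarily close to $1$, this is an approximation scheme. That covers the Schatten and Ky Fan norms, the sum of the Euclidean lengths of the columns, and the norms $\|\cdot\|_{1,q}$ and $\|\cdot\|_{p,\infty}$ with $q<\infty$ and $p>1$. In particular, the bound $\eta$ of~\cite{gpt15} can be optimized to within $1+\epsilon$. For $\|\cdot\|_{\infty,2}$, Nesterov's rounding~\cite{nes} is a randomized $\alpha$-oracle for every $\alpha>\sqrt{\pi/2}$, which gives the ratio $\sqrt{\pi/2}+\epsilon$. We know of no earlier approximation scheme in the spectral norm or in $\|\cdot\|_{1,2}$, even for nonnegative factorization. The excluded pair $(1,\infty)$ is the maximum norm, for which we obtain only a constant factor (Remark~\ref{rem:max}).

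\subsection{Technical overview.}
The first difficulty is that $\OPT$ can be exponentially smaller than $\|M\|$, so no grid on the factors is both small enough and fine enough. In Section~\ref{sec:poly} we move all of the ill conditioning into $O(d^2)$ real parameters. We enumerate the effect of these parameters on the rescaled row constraints, rather than their values. This leaves polynomially many bounded problems over polytopes, for which additive accuracy suffices. Passing to few real variables is the method of~\cite{agkm,moi}, and replacing the cone by a polyhedron is the method of~\cite{bdl}. Auerbach bases are used for a related localization in~\cite{abh}.

The bounded problems are still nonconvex and have $\Theta(n+m)$ variables. For the spectral norm, the guiding example is that $\{(x,y)\in\R^2:|xy|\le1\}$ is the union of the ellipses $tx^2+y^2/t\le2$ over $t>0$. Theorem~\ref{thm:convex} shows that $\{(X,Y):\|R-XY^\top\|_{sp}\le\tau\}$ is likewise a union of convex sets, and that the number of parameters does not depend on $n$ or $m$. It remains to solve one semidefinite program for each point of a grid. Describing spectral norm approximants by contractions is classical in operator theory and control~\cite{par,glo}, and subspace constraints on the factors were handled in~\cite{sr}. What we use is that fixing a small block of the contraction makes the condition convex in both factors at once.

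For Theorem~\ref{thm:norms} we learn one factor by cutting planes. The number of cuts is bounded by a margin argument from online learning~\cite{ll,gen}. The work lies in finding a cut without knowing the other factor. In case (a), invariance forces a certain matrix built from the dual solution to have bounded nuclear norm, and one of its few leading singular vectors gives a cut.

\subsection{Model of computation.}
We use the Turing model. The sets $K,K'$ are nonempty and are defined by polynomials with rational coefficients. The entries of the output are real algebraic numbers of bounded degree; irrational entries cannot be avoided when $\OPT=0$~\cite{fgr}. We exclude inputs for which $\OPT=0$ but is not attained, since no relative guarantee is possible for them. This never happens for nonnegative or PSD factorization, where the products $UV^\top$ form a closed set (see~\cite[Section 2.4]{survey} for the PSD case).

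\section{Preliminaries}

We write $\langle A,B\rangle=\tr(AB^\top)$, and $A_i$ for row $i$ of $A$. A {\em contraction} is a matrix of spectral norm at most $1$. Constants, including those hidden in $O(\cdot)$, may depend on $d,K,K',\alpha$ and the family of norms. They never depend on $n,m,M$ or the accuracy.

Transposition exchanges $K$ with $K'$ and left with right invariance, and it turns $\|\cdot\|_{p,q}$ into $\|\cdot\|_{q^*,p^*}$. We therefore assume left invariance in case (a), and $q<\infty$ in case (b). The spectral norm falls under case (a) and has a $2$-oracle.

\begin{prop}\label{prop:cross}
For each of these norms, and for $\|\cdot\|_\infty$, there are norms $\|\cdot\|_\col$ on $\R^n$ and $\|\cdot\|_\row$ on $\R^m$ such that $\|xy^\top\|=\|x\|_\col\|y\|_\row$, and $f^\top Eg\le\|E\|$ whenever $f$ and $g$ have dual norms at most $1$. In case (a), $\|\cdot\|_\col$ is the Euclidean norm, and $\|CE\|\le\|E\|$ for every $n\times n$ contraction $C$.
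\end{prop}

\begin{proof}
For induced norms take $\ell_q$ and $\ell_{p^*}$. In case (a), the singular value decomposition writes $C$ as a convex combination of orthogonal matrices, so $\|CE\|\le\|E\|$. Put $\|y\|_\row=\|e_1y^\top\|$. Invariance gives the formula for $\|xy^\top\|$. For a Euclidean unit vector $f$ we get $f^\top Eg\le\|E^\top f\|_\row=\|ff^\top E\|\le\|E\|$.
\end{proof}

Let $\kappa=\poly(n,m)$ be an integer such that $\|\cdot\|$, $\|\cdot\|_\col$ and $\|\cdot\|_\row$ are each within a factor $\kappa$ of the maximum norm. We need three classical facts.

\begin{fact}[Douglas~\cite{dou}]\label{f:douglas}
If $AA^\top\preceq BB^\top$, then $A=BC$ for some contraction $C$.
\end{fact}

\begin{fact}[Auerbach, Hahn--Banach]\label{f:auerbach}
A finite dimensional subspace of a normed space has a basis of unit vectors whose coordinate functionals extend to functionals of norm $1$ on the whole space.
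\end{fact}

\begin{fact}[\cite{cla,bcl}]\label{f:convex}
Let $1<q<\infty$ and $h(x)=\|x\|_q^{\max\{2,q\}}$. Then
$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-\min\{1,q-1\}\,h\Big(\frac{x-y}2\Big).$$
\end{fact}

The next lemma bounds the length of our cutting plane procedures.

\begin{lemma}\label{lem:cuts}
Let $h\ge0$ be convex, let $\beta>0$, and let $\Pol_0\supseteq\dots\supseteq\Pol_T$ be nonempty polytopes. Suppose that for each $t<T$ some $x_t\in\Pol_t$ satisfies $h(x_t)\le\min_{\Pol_t}h+\beta$, and $h(\frac{x_t+x}2)\le\frac{h(x_t)+h(x)}2-\beta$ for all $x\in\Pol_{t+1}$. Then $\min_{\Pol_T}h\ge T\beta$.
\end{lemma}

\begin{proof}
Let $h_t=\min_{\Pol_t}h$ and let $x$ attain $h_{t+1}$. The midpoint of $x_t$ and $x$ lies in $\Pol_t$, so $h_t\le(h_t+\beta+h_{t+1})/2-\beta$. That is, $h_{t+1}\ge h_t+\beta$.
\end{proof}

We use two standard numerical routines. The ellipsoid method minimizes an efficiently computable convex function over a rational polytope to any additive accuracy in polynomial time, and returns a rational point of the polytope~\cite{gls}. An approximate singular value decomposition of a rational matrix $R$ gives, in polynomial time, rational $X_0,Y_0$ with $k$ columns such that $\|R-X_0Y_0^\top\|_{sp}\le\sigma_{k+1}(R)+\delta$ and $\|X_0\|_{sp}^2,\|Y_0\|_{sp}^2\le\|R\|_{sp}+1$. Finally, we need the following from real algebraic geometry.

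\begin{theorem}[\cite{bpr}]\label{thm:bpr}
Consider a finite list of rational polynomials of bounded degree in a bounded number of variables. In polynomial time one can list all sign vectors that they realize, each with a sample point whose coordinates are algebraic of bounded degree. One can also convert, in polynomial time, a prenex formula in these polynomials into an equivalent quantifier-free formula.
\end{theorem}

\section{Factorizations from polytopes}\label{sec:poly}

Both algorithms begin with the following reduction, which holds for every norm of Proposition~\ref{prop:cross}. An {\em instance} consists of a rational $n\times m$ matrix $R$ and nonempty rational polytopes $\X\subseteq\R^{n\times k}$ and $\Y\subseteq\R^{m\times k}$.

\begin{theorem}\label{thm:reduce}
There is an integer constant $c$ with the following property. Given $M$ and rationals $\eta>0$ and $\delta\in(0,1)$, one can compute a list of instances in time polynomial in the input size and $1/\delta$. Each instance has $k\le2d$ and $\|R\|\le c$, and the matrices in $\X$ and $\Y$ have entries bounded by $c\kappa$. Moreover:
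\begin{enumerate}
\item If some feasible pair has error at most $\eta$, then some instance is {\em good}: there are $X_*\in\X$ and $Y_*\in\Y$ with $\|R-X_*Y_*^\top\|\le1+\delta$ whose columns have norm at most $c$, in $\|\cdot\|_\col$ and $\|\cdot\|_\row$ respectively.
\item From any listed instance and any rational $X\in\X$, $Y\in\Y$, one can compute in polynomial time a feasible pair with $\|M-UV^\top\|\le(\|R-XY^\top\|+\delta)\,\eta$.
\end{enumerate}
\end{theorem}

The proof needs two lemmas about Gaussian elimination. Let $a=8\alpha d$. A {\em pivot} for a matrix $E\ne0$ is a pair of vectors $f,g$ of dual norms at most $1$ with $f^\top Eg\ge\|E\|/a$. Start with $E_1=M$. Given a pivot $(f_t,g_t)$ for $E_t$, put
$$\gamma_t=f_t^\top E_tg_t,\qquad u_t=E_tg_t/\gamma_t,\qquad v_t=E_t^\top f_t/\gamma_t,\qquad E_{t+1}=E_t-\gamma_tu_tv_t^\top.$$
After $s$ steps, let $P,Q,F,G$ have columns $u_t,v_t,f_t,g_t$ respectively, and let $\Gamma_0=\diag(\gamma_1,\dots,\gamma_s)$. Then
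$$M=P\Gamma_0Q^\top+E_{s+1}.$$
By Proposition~\ref{prop:cross}, $\|u_t\|_\col\le a$ and $\|v_t\|_\row\le a$. By induction, $f_j^\top E_t=0$ and $E_tg_j=0$ for $j<t$. Hence $F^\top P$ and $G^\top Q$ are triangular, with unit diagonal and entries bounded by $a$. For $s\le d+1$, their inverses therefore have entries $O(1)$.

\begin{lemma}\label{lem:pivot}
Given $\eta>0$, one can in polynomial time either perform $s\le d$ steps after which $\|E_{s+1}\|=O(\eta)$, or conclude that no matrix of rank at most $d$ is within $\eta$ of $M$.
\end{lemma}

\begin{proof}
Let $c_0\ge2$ be a large constant. At step $t$, call the oracle on $E_t$ and let $w=\langle W,E_t\rangle$. If $w\le c_0\eta$, stop; then $\|E_t\|\le\alpha c_0\eta$. Otherwise we look for $f,g$ of dual norms at most $1$ with $f^\top E_tg\ge w/(8d)$. Such a pair is a pivot. For an induced norm the oracle provides it. In case (a), put $J=E_tW^\top$, compute $f,f'$ of Euclidean length at most $1$ with $f^\top Jf'\ge\|J\|_{sp}/2$, and put $g=W^\top f'$. This $g$ has dual norm at most $1$, since $g^\top y=\langle W,f'y^\top\rangle\le\|y\|_\row$. We report failure if $f^\top E_tg<w/(8d)$, or if $d+1$ steps are completed.

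Suppose that some matrix of rank at most $d$ is within $\eta$ of $M$. For $t\le d+1$, some $L$ of rank at most $2d$ is then within $\eta$ of $E_t$. In case (a), let $\Pi$ be the orthogonal projector onto the column space of $L$. We have
$$\tr((I-\Pi)J)=\langle W,(I-\Pi)(E_t-L)\rangle\le\eta\le w/2.$$
Since $\tr J=w$, this gives $2d\|J\|_{sp}\ge\tr(\Pi J)\ge w/2$, so the first kind of failure does not occur.

If $d+1$ steps are completed, then $F^\top MG=(F^\top P)\Gamma_0(G^\top Q)^\top$ and every $\gamma_t$ exceeds $c_0\eta/(8d)$. For large $c_0$, the smallest singular value of $F^\top MG$ thus exceeds $(d+1)\eta$. But this $(d+1)\times(d+1)$ matrix is entrywise within $\eta$ of a singular matrix, a contradiction.
\end{proof}

After $s\le d$ steps, put $k=s+d$ and pad $\Gamma_0$ with zeros to a $k\times k$ matrix $\Gamma$. We look for factors of the form
\begin{equation}\label{eq:form}
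U=[P\;X']A,\qquad V=[Q\;Y']B,
\end{equation}
where $X'\in\R^{n\times d}$, $Y'\in\R^{m\times d}$ and $A,B\in\R^{k\times d}$. Any such factors satisfy
\begin{equation}\label{eq:residual}
M-UV^\top=E_{s+1}-[P\;X']\,(AB^\top-\Gamma)\,[Q\;Y']^\top.
\end{equation}

\begin{lemma}\label{lem:form}
Every pair $U\in\R^{n\times d}$, $V\in\R^{m\times d}$ has a representation~\eqref{eq:form} in which the columns of $X'$ and $Y'$ have norm at most $1$ and $\|AB^\top-\Gamma\|_\infty=O(\|UV^\top-P\Gamma_0Q^\top\|)$.
\end{lemma}

\begin{proof}
The rows of $(F^\top P)^{-1}F^\top$ have dual norm $O(1)$. So $\Pi=P(F^\top P)^{-1}F^\top$ is a projection onto the column space of $P$, of operator norm $O(1)$ in $\|\cdot\|_\col$. Apply Fact~\ref{f:auerbach} to the column space of $(I-\Pi)U$, obtaining unit vectors $x_j$ and functionals $\phi_j$. Let $X'$ consist of the $x_j$, padded with zero columns. Let $\Phi$ be the $k\times n$ matrix formed by the rows of $(F^\top P)^{-1}F^\top$, then the rows $\phi_j^\top(I-\Pi)$, then zero rows. Its rows have dual norm $O(1)$, and
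$$[P\;X']\,\Phi U=U,\qquad \Phi P=\begin{bmatrix}I\\0\end{bmatrix}.$$
Construct $Y'$ and $\Psi$ from $V$ in the same way, and put $A=\Phi U$ and $B=\Psi V$. Then $AB^\top-\Gamma=\Phi(UV^\top-P\Gamma_0Q^\top)\Psi^\top$, and Proposition~\ref{prop:cross} bounds each entry.
\end{proof}

We can now carry out the reduction.

\begin{proof}[Proof of Theorem~\ref{thm:reduce}]
Run Lemma~\ref{lem:pivot}, and return the empty list if it fails. Otherwise put $R=E_{s+1}/\eta$, so that $\|R\|=O(1)$. For $\theta=(A,B)$ write $\Delta(\theta)=(AB^\top-\Gamma)/\eta$. By Lemma~\ref{lem:form}, there is an integer constant $c_1$ such that every pair with error at most $\eta$ has a representation with $\|\Delta(\theta)\|_\infty\le c_1$.

Let $\rho=\Theta(\delta/\kappa^3)$ be the inverse of an integer. Consider a product $[P\;X']\Delta[Q\;Y']^\top$ in which $X',Y'$ have entries $O(\kappa)$ and $\Delta$ has entries $O(1)$. Changing the entries of $X',Y',\Delta$ by at most $\rho$ changes the product by $O(\rho\kappa^3)$ in norm. We choose $\rho$ so that this change is at most $\delta$.

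Call a point $z$ of the grid $\rho\Z^d\cap[-\kappa,\kappa]^d$ {\em admissible} for row $i$ of $U$ at $\theta$ if
$$\text{there is }x\in\R^d\text{ with }\|x-z\|_\infty\le\rho\text{ and }(P_i,x)A\in K.$$
Define admissibility for the rows of $V$ in the same way, using $Q$, $B$ and $K'$. This is a fixed formula in $(A,P_i,z,\rho)$. After eliminating $x$, its truth for given $i$ and $z$ is determined by the signs of $O(1)$ polynomials in $\theta$ of bounded degree. Collect these polynomials over all rows and grid points. Add the polynomials $\Delta(\theta)_{ij}-\ell\rho$ for all $i,j$ and all integers $|\ell|\le c_1/\rho$. There are $\poly(n,m,1/\delta)$ polynomials in at most $4d^2$ variables, so Theorem~\ref{thm:bpr} gives a sample point for each sign vector in polynomial time.

Keep the sample points $\theta$ at which $\|\Delta(\theta)\|_\infty\le c_1$ and every row has an admissible point. For each of them, let $\bar\Delta$ be $\Delta(\theta)$ rounded down to multiples of $\rho$, and put
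$$\X=\{[P\;\bar X]\bar\Delta\},\qquad\Y=\{[Q\;\bar Y]\},$$
where each row of $\bar X$ and $\bar Y$ ranges over the convex hull of its admissible points. These are products of rational polytopes of bounded dimension, so inequality descriptions can be computed in polynomial time. They depend only on the sign vector of $\theta$.

To prove part 1, represent a feasible pair of error at most $\eta$ by Lemma~\ref{lem:form}, with parameter $\theta$. Take the instance with the same sign vector as $\theta$. Rounding the rows of $X'$ and $Y'$ to the grid gives admissible points, and hence matrices $X_*\in\X$ and $Y_*\in\Y$ with columns of norm $O(1)$. By~\eqref{eq:residual} and the choice of $\rho$, the matrix $R-X_*Y_*^\top$ is within $\delta$ of $(M-UV^\top)/\eta$.

To prove part 2, let $\theta$ be the sample point of the instance. By linear programming, write $X=[P\;\bar X]\bar\Delta$, where each row of $\bar X$ is a convex combination of at most $k+1$ admissible points $z$. For each such $z$, compute a point $x$ as in the definition of admissibility; this is a problem of bounded degree in a bounded number of variables. The same convex combinations of these points form a matrix $X'$ with $\|X'-\bar X\|_\infty\le\rho$. Since $K$ is convex, the rows of $U=[P\;X']A$ lie in $K$. Construct $V$ likewise. Again $(M-UV^\top)/\eta$ is within $\delta$ of $R-XY^\top$.
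\end{proof}

We still have to find the right value of $\eta$. The first assertion of the next lemma is the known tractability of exact factorization~\cite{agkm,moi,shi18}. We include it because the same short argument proves both assertions.

\begin{lemma}\label{lem:exact}
If an exact feasible factorization of $M$ exists, one can be found in polynomial time. If $\OPT>0$, then $|\log\OPT|$ is bounded by a polynomial in the bit size of $M$.
\end{lemma}

\begin{proof}
It suffices to treat the maximum norm. The upper bound on $\OPT$ follows by using one fixed point of $K$ and of $K'$ for all rows. If $M$ has rank greater than $d$, the smallest singular value of a nonsingular $(d+1)\times(d+1)$ submatrix gives the lower bound.

Otherwise, pivot on entries of largest absolute value until $E_{s+1}=0$. This takes $s\le d$ steps. Let $\mathcal I$ be the set of $\eta\ge0$ for which some $(A,B)$ satisfies the following: $\|AB^\top-\Gamma\|_\infty\le\eta$; for each $i$, some $x\in[-1,1]^d$ has $(P_i,x)A\in K$; and for each $j$, some $y\in[-1,1]^d$ has $(Q_j,y)B\in K'$. By Lemma~\ref{lem:form}, a feasible pair with error $e$ gives a point of $\mathcal I$ of size $O(e)$. By~\eqref{eq:residual}, each $\eta\in\mathcal I$ gives a feasible pair with error $O(\eta)$.

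Eliminating $x$ or $y$ from each condition separately leaves a formula for $\mathcal I$ with a bounded number of variables. By Theorem~\ref{thm:bpr}, we can test whether $0\in\mathcal I$, and if so find $(A,B)$ and then the factors. By the same theorem, $\inf\mathcal I$ is a root of a nonzero integer polynomial of polynomial bit size. This gives the lower bound.
\end{proof}

\begin{cor}\label{cor:wrap}
Let $\lambda\ge1$ be a constant. Suppose a procedure, run on an instance from Theorem~\ref{thm:reduce}, accepts only rational pairs $(X,Y)\in\X\times\Y$ with $\|R-XY^\top\|\le\lambda+O(\delta)$, and accepts some pair whenever the instance is good. Then polynomially many calls with $\delta=\Theta(\epsilon)$ yield a feasible pair with error at most $(\lambda+\epsilon)\OPT$. The number of calls and the additional time are polynomial in the bit size of $M$ and $1/\epsilon$.
\end{cor}

\begin{proof}
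Return an exact factorization if there is one. Otherwise, let $1/\delta$ be an integer and try all $\eta=2^i(1+j\delta)$, with $|i|$ polynomially bounded and $0\le j<1/\delta$. By Lemma~\ref{lem:exact}, one of these satisfies $\OPT<\eta\le(1+\delta)\OPT$, and its list contains a good instance. Take the least $\eta$ at which a pair is accepted, and apply part 2 of Theorem~\ref{thm:reduce}.
\end{proof}

\begin{remark}\label{rem:max}
For the maximum norm we may take $\kappa=1$, so every pair in $\X\times\Y$ has $\|R-XY^\top\|_\infty=O(1)$. Accepting any pair gives error $O(\OPT)$, with a constant that depends on $d$.
\end{remark}

\section{Proof of Theorem~\ref{thm:spectral}}

The key is the following description of all approximate factorizations in the spectral norm. Let $R\in\R^{n\times m}$ and $\tau\ge0$. Suppose that $X_0,Y_0$ have $k$ columns and $\|R-X_0Y_0^\top\|_{sp}\le\tau$. This pair need not satisfy any constraints, so it can be read off a singular value decomposition whenever one exists. Put
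$$H(E)=2\begin{bmatrix}\tau I&E\\E^\top&\tau I\end{bmatrix},\qquad D=\begin{bmatrix}X_0\\-Y_0\end{bmatrix},\qquad S=H(R)+DD^\top.$$
For $X\in\R^{n\times k}$, $Y\in\R^{m\times k}$ and $C\in\R^{k\times2k}$, put
$$Z_\pm=\begin{bmatrix}X\\\pm Y\end{bmatrix},\qquad N=[Z_+\;D],\qquad
L_C(X,Y)=\begin{bmatrix}S&N-Z_-C\\(N-Z_-C)^\top&I-C^\top C\end{bmatrix}.$$
For fixed $C$, the matrix $L_C(X,Y)$ is an affine function of the pair $(X,Y)$.

\begin{theorem}\label{thm:convex}
We have $\|R-XY^\top\|_{sp}\le\tau$ if and only if $L_C(X,Y)\succeq0$ for some contraction $C$. Moreover, if $L_C(X,Y)\succeq-\nu I$ for any $C$ and any $\nu\ge0$, then
$$\|R-XY^\top\|_{sp}\le\tau+\nu(1+\|N\|_{sp}^2)/2.$$
\end{theorem}

\begin{proof}
The smallest eigenvalue of $H(E)$ is $2(\tau-\|E\|_{sp})$. Expanding the products gives
\begin{equation}\label{eq:H}
H(R-XY^\top)=H(R)+Z_-Z_-^\top-Z_+Z_+^\top=S+Z_-Z_-^\top-NN^\top.
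\end{equation}
The first equality, applied to $(X_0,Y_0)$, shows that $S\succeq H(R-X_0Y_0^\top)\succeq0$.

Suppose $\|R-XY^\top\|_{sp}\le\tau$. By~\eqref{eq:H}, $NN^\top\preceq[S^{1/2}\;Z_-][S^{1/2}\;Z_-]^\top$. Fact~\ref{f:douglas} gives matrices $C_0$ and $C$ with
$$N=S^{1/2}C_0+Z_-C,\qquad C_0^\top C_0+C^\top C\preceq I.$$
Thus $C$ is a contraction, and
$$L_C(X,Y)\succeq\begin{bmatrix}S&S^{1/2}C_0\\C_0^\top S^{1/2}&C_0^\top C_0\end{bmatrix}=[S^{1/2}\;C_0]^\top[S^{1/2}\;C_0]\succeq0.$$

Now suppose $L_C(X,Y)+\nu I\succeq0$. Adding the PSD matrix $[Z_-^\top\;C]^\top[Z_-^\top\;C]$ removes $C$ and gives
$$\begin{bmatrix}S+Z_-Z_-^\top+\nu I&N\\N^\top&(1+\nu)I\end{bmatrix}\succeq0.$$
Taking a Schur complement and using~\eqref{eq:H}, we obtain
$$H(R-XY^\top)\succeq-\nu I-\frac{\nu}{1+\nu}NN^\top\succeq-\nu(1+\|N\|_{sp}^2)I.$$
This is the last assertion, and the case $\nu=0$ completes the equivalence.
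\end{proof}

We now give the procedure required by Corollary~\ref{cor:wrap}. Let $(R,\X,\Y)$ be an instance, and put $\tau=1+2\delta$, $b=ck$ and $\nu=(2b+4)\delta$.
\begin{enumerate}
\item Compute rational $X_0,Y_0$ with $k$ columns and spectral norms $O(1)$ such that $\|R-X_0Y_0^\top\|_{sp}\le\sigma_{k+1}(R)+\delta$. Stop if $\|R-X_0Y_0^\top\|_{sp}>\tau$.
\item For each $C\in[-1,1]^{k\times2k}$ whose entries are multiples of $\delta/(2k)$, minimize the convex function
$$\psi_C(X,Y)=\max\{-\lambda_{\min}(L_C(X,Y)),\ \|X\|_{sp}-b,\ \|Y\|_{sp}-b\}$$
over $\X\times\Y$ to within $\delta$. Accept the resulting pair if $\psi_C(X,Y)\le\nu$.
\end{enumerate}
The tests in both steps can be done exactly, since they ask whether rational matrices are PSD. There are $(k/\delta)^{O(k^2)}$ choices of $C$, so the running time is polynomial in the size of the instance and $1/\delta$.

An accepted pair has $\|N\|_{sp}=O(1)$, so Theorem~\ref{thm:convex} gives $\|R-XY^\top\|_{sp}\le1+O(\delta)$. Suppose that the instance is good. Then $\sigma_{k+1}(R)\le1+\delta$, so Step 1 does not stop. By Theorem~\ref{thm:convex}, $L_{C_*}(X_*,Y_*)\succeq0$ for some contraction $C_*$. Some grid point has $\|C-C_*\|_{sp}\le\delta$. Since $\|X_*\|_{sp},\|Y_*\|_{sp}\le b$, replacing $C_*$ by $C$ changes the off-diagonal blocks by at most $2b\delta$ and the lower right block by at most $3\delta$. Hence $\psi_C(X_*,Y_*)\le(2b+3)\delta$, and Step 2 accepts. Corollary~\ref{cor:wrap} with $\lambda=1$ now proves Theorem~\ref{thm:spectral}. \qed

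\section{Proof of Theorem~\ref{thm:norms}}

Fix an instance $(R,\X,\Y)$. We construct the procedure of Corollary~\ref{cor:wrap} with $\lambda=\alpha$. Every matrix $E$ that we pass to the oracle has entries bounded by $\poly(n,m)$. We may therefore round its answer to $O(\log(nm/\delta))$ bits per entry, so that $W$ still has dual norm at most $1$ and $\langle W,E\rangle\ge\|E\|/\alpha-\delta$. In case (a) we shrink $W$ slightly before rounding, and in case (b) we round $f$ and $g$ toward zero.

When $X$ is fixed the problem is convex, and we can find either a solution or an obstruction.

\begin{lemma}\label{lem:response}
Given a rational $X\in\X$, one can find, in time polynomial in the input size and $1/\delta$, either $Y\in\Y$ with $\|R-XY^\top\|\le\alpha(1+4\delta)$, or a convex combination $W$ of oracle answers such that
\begin{equation}\label{eq:witness}
\langle W,R-XY^\top\rangle\ge1+2\delta\quad\text{for all }Y\in\Y.
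\end{equation}
\end{lemma}

\begin{proof}
Start with $\Y_0=\Y$. While $\Y_t$ is nonempty, let $Y_t$ minimize $\|Y\|_F^2$ over $\Y_t$ to within $\beta$, and let $W_t$ be the oracle's answer on $R-XY_t^\top$. If $\langle W_t,R-XY_t^\top\rangle\le1+3\delta$, return $Y_t$. Otherwise, obtain $\Y_{t+1}$ by adding the inequality $\langle W_t,R-XY^\top\rangle\le1+2\delta$.

The entries of $W_t$ and $X$ are polynomially bounded. So all points of $\Y_{t+1}$ are at Frobenius distance at least $\gamma=\delta/\poly(n,m)$ from $Y_t$. Take $\beta=\gamma^2/4$. Since $\|Y\|_F^2\le\poly(n,m)$ on $\Y$, Lemma~\ref{lem:cuts} shows that $\Y_t$ is empty after polynomially many steps. At that point every $Y\in\Y$ violates one of the added inequalities, and linear programming duality gives $W$.
\end{proof}

We use these obstructions to cut $\X$. Set $q=2$ in case (a), and write $|X|_q$ for the entrywise $\ell_q$ norm. Below we choose rationals $\mu,\beta\in(0,1)$ and a convex function $h$ such that $h(X)\ge\Omega(|X|_q^{\max\{2,q\}})$ and
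\begin{equation}\label{eq:potential}
h\Big(\frac{X+X'}2\Big)\le\frac{h(X)+h(X')}2-\beta\quad\text{whenever }|X-X'|_q\ge\mu.
\end{equation}
In a good instance we will also have $h(X_*)=O(1)$. A {\em run} starts with $\X_0=\X$ and repeats the following for $T=O(1/\beta)$ rounds, where the constant is large enough that $T\beta>h(X_*)$.
\begin{enumerate}
\item Stop if $\X_t$ is empty. Otherwise let $X_t$ minimize $h$ over $\X_t$ to within $\beta$.
\item Apply Lemma~\ref{lem:response} to $X_t$. If it returns $Y$, accept $(X_t,Y)$. Otherwise use $W$ to choose a matrix $Z$ with $|Z|_{q^*}\le1$, as described below.
\item Round $Z$ toward zero to a matrix $\bar Z$ with $O(\log(nm/\mu))$ bits per entry, so that $|\langle Z-\bar Z,X-X'\rangle|\le\mu$ for all $X,X'\in\X$. Choose a multiple $\zeta$ of $\mu$ with $\mu\le\zeta-\langle\bar Z,X_t\rangle\le2\mu$, and put $\X_{t+1}=\{X\in\X_t:\langle\bar Z,X\rangle\ge\zeta\}$.
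\end{enumerate}
Every accepted pair has error at most $\alpha+O(\delta)$. From now on, assume that the instance is good, and call $Z$ {\em correct} if $\langle Z,X_*-X_t\rangle\ge3\mu$. As long as all choices are correct, $X_*$ stays in $\X_t$. Hence $h(X_t)\le h(X_*)+\beta$ and $|X_t|_q=O(1)$. By H\"older's inequality, every point of $\X_{t+1}$ is at distance at least $\mu$ from $X_t$. So~\eqref{eq:potential} and Lemma~\ref{lem:cuts} rule out $T$ correct cuts, and a run that makes only correct choices must accept. It remains to find correct choices.

\subsection{Invariant norms}

Let $\xi$ be a sufficiently small constant multiple of $\delta^2$. By trying all $(1/\xi)^{O(k^2)}$ points of a grid, we may assume that we know a rational symmetric matrix $\Sigma$ with $X_*^\top X_*\preceq\Sigma\preceq X_*^\top X_*+(\xi/2)I$. Put
$$h(X)=\|X\|_F^2+\frac{2(kc^2+1)}{\xi}\max\{0,\lambda_{\max}(X^\top X-\Sigma)\}.$$
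The second term is convex, so~\eqref{eq:potential} holds with $\beta=\mu^2/4$. Also $h(X_*)\le kc^2$. After correct choices, the iterate $X=X_t$ has $h(X)\le kc^2+1$, and therefore
\begin{equation}\label{eq:gram}
X^\top X\preceq X_*^\top X_*+\xi I.
\end{equation}

Let $W$ satisfy~\eqref{eq:witness}, and put $J=RW^\top$. Every contraction $C$ has $\tr(CJ)=\langle W,CR\rangle\le\|R\|\le c$. So the singular values of $J$ sum to at most $c$. An approximate singular value decomposition therefore gives an orthogonal projector $\Pi$, of rank at most $\ell=\lceil32kc/\delta\rceil$, with
\begin{equation}\label{eq:tail}
\|(I-\Pi)J\|_{sp}\le\delta/(16k).
\end{equation}

\begin{lemma}\label{lem:direction}
We have $\|\Pi(X_*-X)\|_{sp}>\xi$.
\end{lemma}

\begin{proof}
Suppose not. We build a contraction that nearly carries $X_*$ to $X$ and has little effect on $\langle W,R\rangle$. Put $A=(I-\Pi)X_*$ and $B=(I-\Pi)X$. The Gram matrices of $\Pi X$ and $\Pi X_*$ differ by $O(\xi)$, so~\eqref{eq:gram} gives $B^\top B\preceq A^\top A+O(\xi)I$. By Fact~\ref{f:douglas}, there is a contraction $C$ with $\|B-CA\|_{sp}=O(\sqrt\xi)$.

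Let $\Pi_1$ be the orthogonal projector onto the span of the columns of $A$ and $B$. It has rank at most $2k$, and $\Pi_1\Pi=0$. The matrix
$$\Theta=I-\Pi_1+\Pi_1C\Pi_1$$
is a contraction, and $\Theta X_*=\Pi X_*+\Pi_1CA$. Since $X=\Pi X+\Pi_1B$, we get $\|X-\Theta X_*\|_{sp}=O(\sqrt\xi)$. Moreover, $\Theta-I$ has rank at most $2k$ and spectral norm at most $2$, and it equals $(\Theta-I)(I-\Pi)$. By~\eqref{eq:tail}, $|\tr((\Theta-I)J)|\le\delta/4$. Now Proposition~\ref{prop:cross} and~\eqref{eq:witness} give
\begin{align*}
1+\delta&\ge\langle W,\Theta(R-X_*Y_*^\top)\rangle\\
&=\langle W,R-XY_*^\top\rangle+\tr((\Theta-I)J)+\langle W,(X-\Theta X_*)Y_*^\top\rangle\\
&\ge1+2\delta-\delta/4-kc\,\|X-\Theta X_*\|_{sp}.
\end{align*}
The last term is $O(\sqrt\xi)$, which is below $\delta/2$ by the choice of $\xi$. This is a contradiction.
\end{proof}

Let $f_1,f_2,\dots$ be an orthonormal basis of the range of $\Pi$. By Lemma~\ref{lem:direction}, one of the at most $2k\ell$ matrices $Z=\pm f_ie_j^\top$ has $\langle Z,X_*-X\rangle\ge\xi/(k\ell)$. It is correct for $\mu=\xi/(3k\ell)$. We try all of these matrices in every round. This takes $(2k\ell)^T=2^{\poly(1/\delta)}$ runs for each $\Sigma$, and one of the runs accepts. Corollary~\ref{cor:wrap} now proves case (a).

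\subsection{Induced norms}

Put $\mu=\delta/(12ck)$. If $q>1$, let $h(X)=|X|_q^{\max\{2,q\}}$. By Fact~\ref{f:convex}, \eqref{eq:potential} holds with $1/\beta=\poly(1/\delta)$. If $q=1$, let $h(X)=|X|_{q'}^2$ with $q'=1+1/\lceil\log_2(2nk)\rceil$. Then $|X|_{q'}\le|X|_1\le2|X|_{q'}$, so~\eqref{eq:potential} holds with $\beta=(q'-1)\mu^2/16$. In both cases $h(X_*)=O(1)$.

Here $W$ is the mean of $fg^\top$ under an explicit distribution on oracle answers. Subtracting $\langle W,R-X_*Y_*^\top\rangle\le1+\delta$ from~\eqref{eq:witness} at $Y=Y_*$ gives
$$\mathbb E\big[f^\top(X_*-X_t)\,Y_*^\top g\big]\ge\delta.$$
The vector $Y_*^\top g$ lies in $[-c,c]^k$, and the entries of $f^\top(X_*-X_t)$ are $O(1)$. The random variable above is thus $O(1)$, and so it is at least $\delta/2$ with probability $\Omega(\delta)$.

Draw $(f,g)$ from this distribution. Independently, draw $z$ uniformly from a grid in $[-c,c]^k$ whose mesh is a small constant multiple of $\delta$. With probability $\Omega(\delta^k)$, $z$ is a grid point nearest to $Y_*^\top g$. So with probability $\Omega(\delta^{k+1})$ we have $f^\top(X_*-X_t)z\ge\delta/4$, and then $Z=fz^\top/(ck)$ is correct.

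A run therefore accepts with probability at least $\delta^{O(T)}$. This is $2^{-\poly(1/\delta)}$ for $q>1$ and $(2n)^{-\poly(1/\delta)}$ for $q=1$. For fixed $\delta$, polynomially many independent runs accept a good instance with probability at least $2/3$. The proof of Corollary~\ref{cor:wrap} needs acceptance on only one good instance, so case (b) follows. \qed

\section{Open Questions}

The list in Theorem~\ref{thm:reduce} has $(nm/\epsilon)^{O(d^3)}$ instances, so the algorithms are not practical as they stand. Theorem~\ref{thm:convex} suggests a local method that alternates between the small matrix $C$ and a convex program in both factors, and its behavior seems worth studying.

We also do not know the exact complexity of the spectral norm problem:
\begin{quote}
For fixed $r$, can a PSD factorization of size $r$ with spectral error at most $(1+\epsilon)\OPT$ be found in time polynomial in the input size and $\log(1/\epsilon)$, or is this NP-hard?
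\end{quote}

Finally, Theorem~\ref{thm:norms} gives an approximation scheme for every Schatten norm. The scheme can be made fully polynomial for the spectral norm, but in general not for the Frobenius norm unless $\mathrm{P}=\mathrm{NP}$. Which unitarily invariant norms admit a fully polynomial scheme?

\begin{thebibliography}{99}\small

\bibitem{abh} P.~Anderson, A.~Bakshi, and S.~B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

\bibitem{agkm} S.~Arora, R.~Ge, R.~Kannan, and A.~Moitra. Computing a nonnegative matrix factorization -- provably. In {\em STOC}, 2012.

\bibitem{bcl} K.~Ball, E.~A. Carlen, and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. {\em Invent. Math.}, 115, 1994.

\bibitem{ban} F.~Ban, V.~Bhattiprolu, K.~Bringmann, P.~Kolev, E.~Lee, and D.~P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In {\em SODA}, 2019.

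\bibitem{bdl} A.~Basu, M.~Dinitz, and X.~Li. Computing approximate PSD factorizations. arXiv:1602.07351, 2016.

\bibitem{bpr} S.~Basu, R.~Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. {\em J. ACM}, 43, 1996.

\bibitem{bha} A.~Bhaskara, S.~Mahabadi, M.~R. Pittu, A.~Vakilian, and D.~P. Woodruff. Guessing efficiently for constrained subspace approximation. arXiv:2504.20883, 2025.

\bibitem{cla} J.~A. Clarkson. Uniformly convex spaces. {\em Trans. Amer. Math. Soc.}, 40, 1936.

\bibitem{dou} R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. {\em Proc. Amer. Math. Soc.}, 17, 1966.

\bibitem{survey} H.~Fawzi, J.~Gouveia, P.~A. Parrilo, R.~Z. Robinson, and R.~R. Thomas. Positive semidefinite rank. {\em Math. Program.}, 153, 2015.

\bibitem{fgr} H.~Fawzi, J.~Gouveia, and R.~Z. Robinson. Rational and real positive semidefinite rank can be different. {\em Oper. Res. Lett.}, 44, 2016.

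\bibitem{gen} C.~Gentile. The robustness of the $p$-norm algorithms. {\em Machine Learning}, 53, 2003.

\bibitem{glo} K.~Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. {\em Internat. J. Control}, 39, 1984.

\bibitem{gpt13} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. {\em Math. Oper. Res.}, 38, 2013.

\bibitem{gpt15} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Approximate cone factorizations and lifts of polytopes. {\em Math. Program.}, 151, 2015.

\bibitem{grt} J.~Gouveia, R.~Z. Robinson, and R.~R. Thomas. Worst-case results for positive semidefinite rank. {\em Math. Program.}, 153, 2015.

\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{ll} Y.~Li and P.~M. Long. The relaxed online maximum margin algorithm. {\em Machine Learning}, 46, 2002.

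\bibitem{moi} A.~Moitra. An almost optimal algorithm for computing nonnegative rank. In {\em SODA}, 2013.

\bibitem{nes} Y.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. {\em Optim. Methods Softw.}, 9, 1998.

\bibitem{par} S.~Parrott. On a quotient norm and the Sz.-Nagy--Foia\c{s} lifting theorem. {\em J. Funct. Anal.}, 30, 1978.

\bibitem{shi17} Y.~Shitov. The complexity of positive semidefinite matrix factorization. {\em SIAM J. Optim.}, 27, 2017.

\bibitem{shi18} Y.~Shitov. Matrices of bounded psd rank are easy to detect. {\em SIAM J. Optim.}, 28, 2018.

\bibitem{sr} K.~C. Sou and A.~Rantzer. On generalized matrix approximation problem in the spectral norm. {\em Linear Algebra Appl.}, 436, 2012.

\bibitem{van} A.~Vandaele. Strong NP-hardness of rank-2 nonnegative matrix factorization. arXiv:2610.21874, 2026.

\bibitem{vav} S.~A. Vavasis. On the complexity of nonnegative matrix factorization. {\em SIAM J. Optim.}, 20, 2009.

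\bibitem{yan} M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. {\em J. Comput. System Sci.}, 43, 1991.

\end{thebibliography}

\end{document}
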